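# Transfer learning over an unknown tessellation: minimax rates for continuous targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compositional transfer model, the target regression function is a smooth transformation of the source regression function on each cell of a tessellation of $[0,1]^d$. We determine the cost of not knowing the tessellation. We allow a fixed number $L\ge2$ of arbitrary cells, and assume that the target is continuous and the transfer maps are $\gamma$-Hölder with $\gamma>1$.

For every known continuous source and every target design, we characterize the minimax risk, up to logarithms, through the nodal domains of functions of the source. The characterization is exact up to constants when the law of the source score has a density bounded below on some interval. One estimator attains this risk, up to logarithms and the uniform error of a source estimate, without knowing $L$ or the design. It runs in polynomial time for a piecewise linear source estimate and a fixed upper bound on $\gamma$.

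For $\beta$-Hölder sources, two unknown cells can cancel the whole benefit of transfer. If the score density is bounded by a sufficiently large constant, the minimax rate over sources and target designs, with $N$ source and $n$ target observations, is
$$(N+n)^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\gamma}{2\gamma+1}}+n^{-\frac{\kappa\beta}{\kappa\beta+d}},\qquad \kappa=\min(3,2\gamma).$$
A logarithmic gap remains only when $\beta=d$ and $\gamma\le3/2$. The last term is the price of the unknown tessellation.

## 1. Introduction

Transfer learning uses a large sample from a source task to compensate for a small sample from a target task. The link between the tasks often changes across the covariate space. Reeve, Cannings and Samworth [16] modelled this in classification by a partition with one transfer map per cell. Halconruy, Bobbia and Lejamtel [11] proposed a regression analogue, the **compositional transfer model**, in which the source function $f$ and the target function $F$ satisfy
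$$F=g_\ell\circ f\quad\text{on the cell }\mathcal A_\ell,\qquad \ell=1,\dots,L.\tag{1}$$
The maps $g_\ell$ are univariate. When the cells are given, an accurate source therefore makes the target problem one-dimensional. In practice the cells are not given, and the question is how much of this gain survives.

We answer this question for continuous targets, with no condition on the cells. The starting point is that a continuous target can pass from $g_1\circ f$ to $g_2\circ f$ only where the two agree. With two cells, each connected component of $\{(g_1-g_2)\circ f\neq0\}$, called a *nodal domain*, thus carries one unknown bit. The boundaries of these domains lie on level sets of $f$. Their geometry can be read from the source, and the target sample has only to supply the maps and the bits.

For fixed $L\ge2$ and $\gamma$-Hölder maps with $\gamma>1$, we obtain three results.

1. **A rate for each source.** When a continuous $f$ is known, the minimax risk is, up to logarithms, the largest energy that can be placed on nodal domains too small to be detected. No logarithm is lost if the *score* $f(X)$ has a density bounded below on some interval (Corollary 1).
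2. **No search over tessellations.** A dynamic program on the level sets of a source estimate attains this risk, up to logarithms and the uniform error of that estimate. It satisfies an oracle inequality under misspecification (Theorem 2).
3. **The regimes of transfer.** If the sublevel and superlevel sets of $f$ have boundedly many components, the target side of the rate stays one-dimensional. Over all Hölder sources, by contrast, even a known source does not improve the rate. A bounded score density gives the intermediate rate in the abstract, with the boundary case noted there (Proposition 1 and Corollary 2).

### 1.1. Related work

*Localized transfer.* The closest work is [11]. Its risk bound in the compositional model and its minimax lower bound both take the tessellation as known. Its selection results concern a local linear model with a Hölder target and a finite list $\mathcal H$ of tessellations. They have remainders $\sqrt{|\mathcal H|/n}$ or $\sqrt{\log|\mathcal H|/n}$, and the search is carried out by simulated annealing. Scalability and sharp regimes of transferability are left open there. In [16] the cells come from a decision tree. Global relations between source and target are studied in [4, 9].

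*Composite and piecewise regression.* With one cell, (1) is related to composite functions [12] and generated covariates [15]. The classical theory of piecewise smooth regression allows jumps and restricts the cell boundaries [13]. Our targets are continuous selections of finitely many functions, in the sense of [17].

*Level sets.* The tree of components of level sets goes back to Kronrod [14]. In image analysis it describes local contrast changes [5], and isotonic regression on it appears in [21]. Morse–Smale regression [10] partitions space by the topology of the regression function itself.

We borrow several tools. Our hierarchy of cells is a multiscale Mapper [7], pruned as in dyadic CART [8] with a complexity penalty [1]. We compare estimated and true level sets by interleaving, as in [6]. We count deep components by Yomdin's polynomial approximation method [23], developed into a coarse nodal count in [3]. Lemma 1 is an elementary relative of the Mayer–Vietoris arguments in [3]. One lower bound adapts Whitney's construction [22].

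### 1.2. Organization of the paper

Section 2 gives the model and the algorithm. Section 3 states the upper and lower bounds. Section 4 treats two examples and Section 5 lists open questions. Appendices A–D contain the proofs.

## 2. Problem formulation and algorithm

### 2.1. Statistical setting

Let $\mathcal X=[0,1]^d$. We observe two independent i.i.d. samples. The source sample has $N\ge0$ pairs with $Y=f(X)+\varepsilon$. The target sample has $n\ge2$ pairs with $Y=F(X)+\varepsilon$ and $X\sim\mu$.

The target design $\mu$ is any probability measure on $\mathcal X$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The loss is the excess risk $\|\widehat F-F\|^2$. The *score law* $\nu$ is the law of $f(X)$ under $\mu$.

For $s>0$, let $\|h\|_s$ be the maximum of the uniform norms of the derivatives of $h$ of order at most $\lceil s\rceil-1$, and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Fix $\gamma>1$ and $L\ge2$, and put
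$$\mathcal G=\{g:\mathbb R\to\mathbb R:\ \|g\|_\gamma\le1\},\qquad \mathcal H^\beta=\{f:\mathcal X\to[0,1]:\ \|f\|_\beta\le1\}.$$

**Assumption 1 (Compositional model with arbitrary cells).** The functions $f:\mathcal X\to[0,1]$ and $F$ are continuous. Relation (1) holds for some $g_1,\dots,g_L\in\mathcal G$ and some partition of $\mathcal X$ into $L$ possibly empty sets.

We write $\mathcal F_L(f)$ for the set of such targets.

**Remark 1 (On continuity).** Continuity is weaker than the Hölder condition on the target in the selection results of [11], but it excludes the jumps in their simulations. It cannot simply be dropped. With $g_1=0$ and $g_2=1$, every indicator function would be a target, and no estimator would be uniformly consistent for a nonatomic design.

### 2.2. Algorithm

Split the target sample into $\mathcal T_1$, of size $\lfloor n/2\rfloor$, and the remainder $\mathcal T_2$. Let $\widehat f:\mathcal X\to[0,1]$ be a continuous function computed from the source sample.

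We use the dyadic subintervals $J$ of $[0,1]$ of lengths $2^{-j}$, $0\le j\le j_n=\lceil\log_2n\rceil$. They are half-open, except that the last one at each level is closed. Let $y_J$ be the centre of $J$, and let $aJ$ be the concentric open interval of length $a|J|$.

**Definition 1 (Source tree).** A *node* is a pair $v=(J,\Omega)$, where $\Omega$ is a connected component of $\widehat f^{-1}(3J)$ and the *cell* $A_v=\Omega\cap\widehat f^{-1}(J)$ is nonempty. We write $J_v=J$. The children of $v$ are the nodes $(J',\Omega')$ with $J'$ a half of $J$ and $\Omega'\subset\Omega$.

The root has cell $\mathcal X$. Since $3J'\subset3J$, the cells of the children of $v$ partition $A_v$.

**Algorithm 1.** The inputs are $\widehat f$, a degree $p$ and a penalty constant $\lambda$.

- **Step 1: Visited nodes.** Keep the nodes whose cell contains a covariate from $\mathcal T_1$.
- **Step 2: Candidates.** Let $\mathcal P$ be the polynomials of degree at most $p$ with coefficients in $n^{-1}\mathbb Z\cap[-3,3]$, clipped to $[-1,1]$. A candidate consists of a set $\mathcal V$ of visited nodes containing the root, with labels $q_v\in\mathcal P$. It predicts $G(x)=q_v(\widehat f(x))$, where $v$ is the deepest node of $\mathcal V$ with $x\in A_v$.
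- **Step 3: Selection.** Return a candidate $\widehat F$ minimizing $\sum_{i\in\mathcal T_2}(Y_i-G(X_i))^2+\lambda|\mathcal V|\log n$.

**Remark 2 (Computation).** Let $\mathrm{loss}(v,q)$ be the squared loss of $q\circ\widehat f$ on the points of $\mathcal T_2$ that lie in $A_v$ but in no visited child of $v$. Step 3 is solved exactly by computing
$$U(v,q)=\mathrm{loss}(v,q)+\sum_{w\text{ visited child of }v}\min\Big\{U(w,q),\ \lambda\log n+\min_{q'}U(w,q')\Big\}$$
and minimizing over $q$ at the root. There are at most $n(j_n+1)$ visited nodes, so for fixed $p$ this takes $O(n^{p+2}\log n)$ operations.

If $\widehat f$ is piecewise linear on a triangulation, then $\widehat f^{-1}(3J)$ meets each simplex in a convex set. Its components are found by one graph search for each of the $O(n)$ intervals. The total time is polynomial in $n$ and the size of the triangulation.

## 3. Risk bounds for the transfer estimators

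### 3.1. Assumptions

**Assumption 2 (Noise).** In both samples, $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[e^{|\varepsilon|/\sigma}\mid X]\le2$.

The next two assumptions are used only where stated.

**Assumption 3 (Source).** For some $\beta>0$, $f\in\mathcal H^\beta$. The source covariates have a fixed density bounded away from $0$ and $\infty$.

**Assumption 4 (Bounded score density).** The score law $\nu$ has a density bounded by $M$.

For a continuous $v:\mathcal X\to\mathbb R$, a *nodal domain* is a connected component $\Omega$ of $\{v\ne0\}$. Its *energy* is $a_\Omega(v)=\int_\Omega v^2\,d\mu$. The *gap maps* are the elements of
$$\Gamma_L=\Big\{\big(\min_{i\in I}g_i-\max_{j\notin I}g_j\big)_+:\ g_1,\dots,g_L\in\mathcal G,\ \emptyset\ne I\subsetneq[L]\Big\}.$$
Our main quantity is the *undetectable nodal energy*
$$\Lambda_n=\Lambda_n(f,\mu)=\sup_{\phi\in\Gamma_L}\ \sum_{\Omega}a_\Omega(\phi\circ f)\,\mathbf 1\{a_\Omega(\phi\circ f)\le1/n\},$$
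where $\Omega$ runs over the nodal domains of $\phi\circ f$. We also use a version that does not depend on $L$:
$$S(v)=\sum_\Omega\min\{a_\Omega(v),1/n\},\qquad \Psi_n=\Psi_n(f,\mu)=\sup_{g\in\mathcal G}S(g\circ f).$$

**Proposition 1 (Size of the nodal energy).** *Let $f:\mathcal X\to[0,1]$ be continuous.*

*(a) We have $1/n\le\Lambda_n\le4L^2\Psi_n$ and $\Psi_n\le C\Lambda_n\log n$, with $C$ universal.*

*(b) If each set $\{f>y\}$ and $\{f<y\}$ has at most $k$ components, then $\Psi_n\le C_\gamma(k/n)^{2\gamma/(2\gamma+1)}$.*

*(c) Let $f\in\mathcal H^\beta$. Take $\kappa=2$ in general, or $\kappa=\min(3,2\gamma)$ under Assumption 4. Then*
$$\Psi_n\le C\big(n^{-\frac{2\gamma}{2\gamma+1}}+n^{-\frac{\kappa\beta}{\kappa\beta+d}}\big),$$
*with an extra factor $\log n$ if $\beta=d$ and $\kappa=2\gamma$. Here $C$ depends on $d,\beta,\gamma$ and, in the second case, $M$.*

### 3.2. Nonasymptotic risk upper bounds

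We begin with a known source, which isolates the cost borne by the target sample.

**Theorem 1 (Known source).** *Under Assumptions 1 and 2, there is an estimator using $f$, $L$ and $\gamma$ such that*
$$\mathbb E\|\widehat F-F\|^2\le C\big(\Lambda_n+n^{-\frac{2\gamma}{2\gamma+1}}\big),$$
*where $C$ depends only on $L,\gamma,\sigma$.*

The next result does not require the model to be well specified.

**Theorem 2 (Oracle inequality for Algorithm 1).** *Let Assumption 2 hold and let $F$ be measurable with $|F|\le1$. Take $p\ge\lceil\gamma\rceil-1$ and $\lambda\ge\lambda_0(p,\sigma)$. For every continuous $f:\mathcal X\to[0,1]$ and every $F_0\in\mathcal F_L(f)$,*
$$\mathbb E\|\widehat F-F\|^2\le C\Big(\|F_0-F\|^2+\Psi_n(f,\mu)\log^3n+\mathbb E\|\widehat f-f\|_\infty^2\Big).$$
*The constant depends only on $L,\gamma,p,\lambda,\sigma$, and in particular not on $d$.*

With more computation, the logarithms can be removed for Hölder sources.

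**Theorem 3 (Estimated source).** *Under Assumptions 1–3, there is an estimator such that*
$$\mathbb E\|\widehat F-F\|^2\le C\big(\Psi_n+n^{-\frac{2\gamma}{2\gamma+1}}+n^{-\frac{2\beta}{2\beta+d}}\big).$$
*Under Assumptions 1–4, there is one for which the last term is $(N+n)^{-2\beta/(2\beta+d)}$. If the cells are given, there is one with risk at most $C(n^{-2\gamma/(2\gamma+1)}+(N+n)^{-2\beta/(2\beta+d)})$ under Assumptions 1–3. The tuning and the constants depend only on $d$ and the parameters in the assumptions.*

### 3.3. Minimax lower bounds

Let $R_n(f,\mu)$ be the minimax risk over $F\in\mathcal F_L(f)$ when $f$ is known. Let $\mathcal R_{N,n}$ be the minimax risk over all $(f,F,\mu)$ satisfying Assumptions 1 and 3, and let $\mathcal R^M_{N,n}$ be the same with Assumption 4 added. Each supremum includes all noise laws satisfying Assumption 2.

**Theorem 4 (Lower bound for every source).** *For every continuous $f:\mathcal X\to[0,1]$ and every $\mu$, we have $R_n(f,\mu)\ge c_\sigma\Lambda_n$. If $\nu$ dominates a positive multiple of Lebesgue measure on some interval, then $\Lambda_n\ge c_{\nu,\gamma}\,n^{-2\gamma/(2\gamma+1)}$.*

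**Theorem 5 (Lower bounds for Hölder sources).** *Let $\kappa=\min(3,2\gamma)$ and $M\ge M_0(d,\beta)$. For all $N$ and $n$,*
$$\mathcal R_{N,n}\ge c\big(n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\gamma}{2\gamma+1}}\big),\tag{2}$$
$$\mathcal R^M_{N,n}\ge c\big((N+n)^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\gamma}{2\gamma+1}}+n^{-\frac{\kappa\beta}{\kappa\beta+d}}\big).\tag{3}$$
*Bound (2) holds even if $f$ is known and $\mu$ is uniform. The last two terms of (3) remain if $f$ is known, and the first two remain if the cells are given.*

**Minimax optimality.** Theorem 4, Theorem 1 and Theorem 2 with $\widehat f=f$, together with Proposition 1(a), give the rate for each source.

**Corollary 1.** *For every continuous $f:\mathcal X\to[0,1]$ and every $\mu$,*
$$c\,\Lambda_n\le R_n(f,\mu)\le C\,\Lambda_n\log^4n,$$
*with constants depending only on $L,\gamma,\sigma$. If $\nu$ dominates a positive multiple of Lebesgue measure on some interval, then $R_n(f,\mu)\asymp\Lambda_n$, with constants that also depend on $\nu$.*

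Theorems 3 and 5 and Proposition 1(c) give the rates over Hölder sources.

**Corollary 2.** *Bound (2) is sharp up to constants. For $M\ge M_0(d,\beta)$, so is (3), except that the upper bound has an extra factor $\log n$ when $\beta=d$ and $\gamma\le3/2$. If the cells are given, the minimax rate in both models is $(N+n)^{-2\beta/(2\beta+d)}+n^{-2\gamma/(2\gamma+1)}$.*

**Remark 3 (On the dimension and the source sample size).** The rate (2) does not involve $N$, so without Assumption 4 the source is useless in the worst case. Under Assumption 4 there is a transition at
$$\beta=d\max(1,2\gamma/3).$$
Above it, the unknown tessellation does not change the rate. Below it, the dimension returns even with a known source. Source observations then stop improving the rate at $N\asymp n^{\kappa(2\beta+d)/(2\kappa\beta+2d)}$, and this exponent is always less than $3/2$.

## 4. Examples

*A monotone source.* Let $f$ be nondecreasing in each coordinate, like the source $\|x\|^2$ of [11] after rescaling. Every point of $\{f>y\}$ is joined within that set to $(1,\dots,1)$, and every point of $\{f<y\}$ to the origin. Proposition 1(b) applies with $k=1$. Hence $R_n(f,\mu)\le Cn^{-2\gamma/(2\gamma+1)}$ for every design, with $C$ independent of $d$.

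*An oscillating source.* Let $\mu$ be uniform and $f(x)=2\operatorname{dist}(kx_1,\mathbb Z)$ with $1\le k\le n$. The score is uniform on $[0,1]$ for every $k$. Take $\phi(y)=c\tau^\gamma(\sin(\pi y/\tau))_+$. Over each of its positivity intervals inside $(0,1)$ lie $2k$ nodal domains of energy $\asymp\tau^{2\gamma+1}/k$. Choosing $\tau$ as a small multiple of $(k/n)^{1/(2\gamma+1)}$, and using Proposition 1(b) for the upper bound, gives
$$R_n(f,\mu)\asymp(k/n)^{2\gamma/(2\gamma+1)}.$$
Sources with the same score law can therefore have very different values for transfer.

## 5. Conclusion and prospects

For continuous targets and a fixed number of cells, the cost of an unknown tessellation is determined by the level sets of the source and the mass that the design gives to their components.

Several questions remain. The designs used for (3) have bounded densities but vanish on part of the cube, so a lower bound on the target density might improve that worst-case rate. We do not know whether the logarithm at $\beta=d$, $\gamma\le3/2$ is necessary. Our estimators without logarithmic loss take exponential time, and we have not optimized the dependence on $L$. Finally, Lemma 1 uses a scalar source, so an efficient method for several sources would need another argument.

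## References

1. A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.
2. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
3. L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.
4. T. T. Cai, H. Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
5. V. Caselles, B. Coll, J.-M. Morel. Topographic maps and local contrast changes in natural images. *Int. J. Comput. Vis.* 33, 1999.
6. D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.
7. T. K. Dey, F. Mémoli, Y. Wang. Multiscale Mapper: a framework for topological summarization of data and maps. arXiv:1504.03763.
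8. D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1997.
9. S. S. Du, J. Koushik, A. Singh, B. Póczos. Hypothesis transfer learning via transformation functions. *NeurIPS*, 2017.
10. S. Gerber, O. Rübel, P.-T. Bremer, V. Pascucci, R. T. Whitaker. Morse–Smale regression. *J. Comput. Graph. Statist.* 22, 2013.
11. H. Halconruy, B. Bobbia, P. Lejamtel. Tessellation localized transfer learning for nonparametric regression. arXiv:2601.00987.
12. A. Juditsky, O. Lepski, A. Tsybakov. Nonparametric estimation of composite functions. *Ann. Statist.* 37, 2009.
13. A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
14. A. S. Kronrod. On functions of two variables. *Uspekhi Mat. Nauk* 5, 1950.
15. E. Mammen, C. Rothe, M. Schienle. Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40, 2012.
16. H. W. J. Reeve, T. I. Cannings, R. J. Samworth. Adaptive transfer learning. *Ann. Statist.* 49, 2021.
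17. S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.
18. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
19. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
20. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
21. P. Weiss, P. Escande, G. Bathie, Y. Dong. Contrast invariant SNR and isotonic regressions. *Int. J. Comput. Vis.* 127, 2019.
22. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
23. Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology* 24, 1985.

## Appendix A. Preliminary results

**Notation.** We put $m=\lceil\gamma\rceil\ge2$ and $D=d/\beta$. Open sets and boundaries in $\mathcal X$ are relative to $\mathcal X$. The set of components of an open set $O$ is $\pi_0(O)$. These components are open, and there are at most countably many. Constants $c,C$ may change from line to line. We often use that $a\mapsto\min(a,1/n)$ is increasing and subadditive.

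### A.1. Intersections of level regions

**Lemma 1.** *Let $f$ be continuous, let $A,B\subset\mathbb R$ be open, and put $U=f^{-1}(A)$, $V=f^{-1}(B)$. There is an injection $\pi_0(U\cap V)\to\pi_0(U)\sqcup\pi_0(V)$ that sends each component to one containing it.*

*Proof.* Form a bipartite multigraph with vertex set $\pi_0(U)\sqcup\pi_0(V)$. Each $\Omega\in\pi_0(U\cap V)$ is an edge joining the components $U_\Omega$ and $V_\Omega$ that contain it. It suffices to show that this graph is a forest. We can then root each tree and send each edge to its endpoint farther from the root.

Fix an edge $\Omega$. Let $J$ and $J'$ be the components of $A$ and $B$ containing $f(U_\Omega)$ and $f(V_\Omega)$. If $J\subset J'$, then $U_\Omega=\Omega$ has degree one, so $\Omega$ lies on no cycle. The case $J'\subset J$ is the same.

Otherwise, after exchanging roles, $J=(a',b)$ and $J'=(a,b')$ with $a'<a<b<b'$. Define $\vartheta=(f-a)/(b-a)$ on $\Omega$ and $\vartheta=0$ elsewhere. Since $f\in\{a,b\}$ on $\partial\Omega$, the map $e^{2\pi i\vartheta}$ is continuous. The cube is simply connected, so there is a continuous $\Theta:\mathcal X\to\mathbb R$ with $\Theta-\vartheta$ integer-valued.

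On $\partial\Omega\cap U_\Omega$ we have $f=a$, so $\vartheta$ is continuous on $U_\Omega$. We may thus normalize $\Theta=\vartheta$ there, which gives $\Theta=0$ on $U_\Omega\setminus\Omega$. Likewise $\vartheta+\mathbf 1_{\mathcal X\setminus\Omega}$ is continuous on $V_\Omega$ and equals $\Theta$ on $\Omega$, so $\Theta=1$ on $V_\Omega\setminus\Omega$. Every other vertex is a connected set disjoint from $\Omega$, so $\Theta$ is constant on it. A simple path from $U_\Omega$ to $V_\Omega$ avoiding the edge $\Omega$ would force $0=1$. ∎

For continuous $\phi_1,\phi_2\ge0$, Lemma 1 gives $S(\min(\phi_1,\phi_2)\circ f)\le S(\phi_1\circ f)+S(\phi_2\circ f)$. Also $S(v_+)\le S(v)$ and $S(tv)\le\max(1,t^2)S(v)$. By induction,
$$S\Big(\big(\min_{i\le k}h_i\big)_+\circ f\Big)\le\Psi_n\sum_{i\le k}\max(1,\|h_i\|_\gamma^2).\tag{4}$$

### A.2. Zeros of transfer maps

**Lemma 2.** *Let $g\in\mathcal G$ and $Z=\{g=0\}$.*

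*(a) If an interval $J$ contains $m$ points of $Z$, then $|g'|\le|J|^{\gamma-1}$ and $|g|\le|J|^\gamma$ on $J$.*

*(b) For $0<\delta\le4$ and $\kappa$ as in Proposition 1(c), $\int_{\{\operatorname{dist}(y,Z)\le\delta\}}g^2\,d\nu\le C\delta^\kappa$.*

*Proof.* (a) By Rolle's theorem, each of $g,\dots,g^{(m-1)}$ vanishes somewhere in $J$. Hence $|g^{(m-1)}|\le|J|^{\gamma-m+1}$ on $J$, and we integrate repeatedly.

(b) For $\kappa=2$, use $|g'|\le1$. Under Assumption 4, take a maximal $\delta$-separated subset $z_1<\dots<z_k$ of $Z\cap[-4,5]$. The intervals $B_i=[z_i-2\delta,z_i+2\delta]$ cover the part of the integration region in $[0,1]$.

For $i\le k-m+1$, put $\tau_i=z_{i+m-1}-z_i\in[\delta,9]$. Part (a), applied to $[z_i-2\delta,z_{i+m-1}+2\delta]$, gives $|g|\le C\delta\tau_i^{\gamma-1}$ on $B_i$. Therefore
$$\int_{B_i}g^2\,d\nu\le C\delta^3\tau_i^{2\gamma-2}\le C\delta^3\max(1,\delta^{2\gamma-3})\,\tau_i.$$
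We have $\sum_i\tau_i\le9m$, and each of the at most $m-1$ remaining indices contributes at most $C\delta^3$. ∎

### A.3. Counting deep components

Let $k^+(a,\delta)$ be the number of components of $\{f>a\}$ on which $f$ reaches $a+\delta$. Define $k^-(b,\delta)$ symmetrically for $\{f<b\}$.

**Lemma 3.** *Let $f\in\mathcal H^\beta$ and $0<\delta\le\tau\le1$. Let $A\subset[0,1]$ have fewer than $m$ points in every interval of length $\tau$. Then*
$$\sum_{a\in A}k^\pm(a,\delta)\le C(\delta^{-D}+\tau^{-1}),$$
*with $\tau^{-1}$ replaced by $\tau^{-1}\log(2/\delta)$ if $D=1$.*

*Proof.* We treat $k^+$, and apply the result to $1-f$ for $k^-$. Fix $t=2^j\delta\le1$. Consider the pairs $(a,\Omega)$ with $a\in A$, $\Omega\in\pi_0(\{f>a\})$ and $\max_\Omega f-a\in[t,2t)$.

If two such sets intersect and $a<a'$, then $\Omega'\subset\Omega$, so $a'+t<a+2t$. Split $A$ into at most $C(1+t/\tau)$ subsets that are $t$-separated. Within one subset the sets $\Omega$ are disjoint. We claim that there are at most $Ct^{-D}$ of them.

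Tile $\mathcal X$ by at most $Ct^{-D}$ closed cubes $Q$, on each of which $|f-P_Q|<t/4$ for a polynomial $P_Q$ of degree less than $\lceil\beta\rceil$. Given $(a,\Omega)$, choose $Q$ containing a maximizer of $f$ on $\Omega$. At this point $P_Q>a+3t/4$, whereas $P_Q<a+t/4$ on $\partial\Omega\cap Q$. So the maximum of $P_Q$ over $\overline\Omega\cap Q$ is attained at some $x\in\Omega$.

The point $x$ is critical for the restriction of $P_Q$ to the relatively open face of $Q$ containing $x$. This critical set is semialgebraic. Its number of components is bounded in terms of $d$ and $\beta$, and each is connected by piecewise smooth paths [2, Chapters 2 and 9]. Hence $P_Q$ is constant on the component through $x$. That component avoids $\partial\Omega$, so it lies in $\Omega$. Disjoint sets $\Omega$ use different components, and the claim follows.

The total is at most $C\sum_t t^{-D}(1+t/\tau)$. The sum $\sum_t t^{1-D}$ is at most $C$ if $D<1$, at most $C\log(2/\delta)$ if $D=1$, and at most $C\delta^{1-D}\le C\tau\delta^{-D}$ if $D>1$. ∎

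### A.4. Proof of Proposition 1

**Part (a).** The constant gap map $n^{-1/2}$ gives $\Lambda_n\ge1/n$. A gap map is the positive part of a minimum of at most $L^2$ differences $g_i-g_j$, so (4) gives $\Lambda_n\le4L^2\Psi_n$.

For $g\in\mathcal G$ and $0\le t\le1$, we have $tg_+\in\Gamma_L$. Taking $t=2^{-j/2}$ shows that at most $2n\Lambda_n$ nodal domains of $g_+\circ f$ have energy in $(2^{j-1}/n,2^j/n]$. All energies are at most 1, so $S(g_+\circ f)\le(1+2j_n)\Lambda_n$. The same holds for $-g$.

**Parts (b) and (c).** Fix $g\in\mathcal G$ and $0<\delta\le\tau\le1$. Let $\mathcal J$ be the set of components $(a,b)$ of $\{g\neq0\}$ containing a point of $[0,1]$ where $|g|>\tau^\gamma$. Let $A$ and $B$ be the sets of their left and right endpoints in $[0,1]$.

An interval of length $\tau$ contains fewer than $m$ points of $A$. Otherwise it would contain $m$ zeros and a whole member of $\mathcal J$, contradicting Lemma 2(a). The same holds for $B$.

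Nodal domains of $g\circ f$ over intervals outside $\mathcal J$ have total energy at most $\tau^{2\gamma}$. Call a domain over $(a,b)\in\mathcal J$ *deep* if it meets $\{a+\delta\le f\le b-\delta\}$. The domains over $\mathcal J$ that are not deep have total energy at most $C\delta^\kappa$, by Lemma 2(b). By Lemma 1, there are at most $k^+(a,\delta)+k^-(b,\delta)$ deep domains over $(a,b)$. At most one member of $\mathcal J$ has $a<0$, and then $k^+(a,\delta)\le1$. The case $b>1$ is symmetric. Thus
$$S(g\circ f)\le\tau^{2\gamma}+C\delta^\kappa+\frac1n\Big(2+\sum_{a\in A}k^+(a,\delta)+\sum_{b\in B}k^-(b,\delta)\Big).$$

For (b), let $\delta\to0$ to obtain $\tau^{2\gamma}+Ck/(n\tau)$. Take $\tau=(k/n)^{1/(2\gamma+1)}$ if $k\le n$, and use $\Psi_n\le1$ otherwise.

For (c), apply Lemma 3 with $\delta=n^{-1/(\kappa+D)}$ and $\tau=\max(\delta,n^{-1/(2\gamma+1)})$. Since $\kappa\le2\gamma$, we have $\tau^{2\gamma}\le\delta^\kappa+n^{-2\gamma/(2\gamma+1)}$, and the bound follows for $D\neq1$. For $D=1$ there is an extra term $Cn^{-2\gamma/(2\gamma+1)}\log n$, which is $O(\delta^\kappa)$ unless $\kappa=2\gamma$. ∎

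## Appendix B. Proofs of the upper bounds

### B.1. One bit per nodal domain

Put $u_\ell=g_\ell\circ f$. For $\emptyset\neq I\subsetneq[L]$, define the gap and its midpoint by
$$s_I=\big(\min_{i\in I}u_i-\max_{j\notin I}u_j\big)_+,\qquad z_I=\tfrac12\big(\min_{i\in I}u_i+\max_{j\notin I}u_j\big),$$
and let $\xi_I=\mathbf 1\{F>z_I\}$. At any $x$, the positive numbers $s_I(x)$ are the gaps between consecutive distinct values among $u_1(x),\dots,u_L(x)$. Since $F(x)$ is one of these values,
$$F=\min_\ell u_\ell+\sum_I\xi_Is_I,\qquad |F-z_I|\ge s_I/2.\tag{5}$$
By continuity of $F-z_I$, the bit $\xi_I$ is constant on every connected subset of $\{s_I>0\}$.

Let $\tilde u_\ell$ be fixed functions bounded by 1, and define $\tilde s_I,\tilde z_I$ from them in the same way. Let $O_I$ be fixed open sets. For $\Omega\in\pi_0(O_I)$ put
$$\widehat\xi_{I,\Omega}=\mathbf 1\Big\{\sum_{i\in\mathcal T_1}\mathbf 1_\Omega(X_i)\,\tilde s_I(X_i)\,(Y_i-\tilde z_I(X_i))>0\Big\},$$
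and set
$$\tilde F=\min_\ell\tilde u_\ell+\sum_I\sum_{\Omega\in\pi_0(O_I)}\widehat\xi_{I,\Omega}\,\tilde s_I\mathbf 1_\Omega.\tag{6}$$

**Lemma 4.** *Suppose that $O_I\subset\{s_I>0\}$ for all $I$. Let $e=\max_\ell|\tilde u_\ell-u_\ell|$, and let $w_I$ be bounded measurable functions vanishing outside $O_I$. Then, with $a_\Omega(w_I)=\int_\Omega w_I^2\,d\mu$,*
$$\mathbb E\|\tilde F-F\|^2\le C\|e\|^2+C\sum_I\Big(\|s_I-w_I\|^2+\sum_{\Omega\in\pi_0(O_I)}a_\Omega(w_I)\exp(-cn\,a_\Omega(w_I))\Big).$$

*Proof.* We have $|\tilde s_I-s_I|\le2e$ and $|\tilde z_I-z_I|\le e$. Also $|\tilde s_I\mathbf 1_{O_I}-s_I|\le2e+|s_I-w_I|$. Comparing (5) with (6), it remains to bound the expected energy of $\tilde s_I$ on the components whose bit is wrong.

Fix $I$ and $\Omega$, and drop them from the notation. Put
$$\tilde a=\int_\Omega\tilde s^2d\mu,\quad a=\int_\Omega w^2d\mu,\quad b=\int_\Omega e^2d\mu,\quad r=\int_\Omega(\tilde s-w)^2d\mu.$$
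If $\tilde a\le64b$, the cost of an error is at most $64b$. If $r\ge a/4$, then $\tilde a\le9r$, and the cost is at most $9r$.

In the remaining case, $\tilde a>64b$ and $a/4\le\tilde a\le9a/4$. Let
$$Z=(2\xi-1)\mathbf 1_\Omega(X)\,\tilde s(X)\,(Y-\tilde z(X)).$$
By (5), $(2\xi-1)(F-\tilde z)\ge\tilde s/2-2e$ on $\Omega$. Hence $\mathbb EZ\ge\tilde a/2-2\sqrt{\tilde ab}\ge\tilde a/4$. Since $\tilde s\le2$, Assumption 2 gives $\mathbb E|Z|^k\le k!K^k\tilde a$ for $k\ge2$, with $K=K(\sigma)$. By (11) and Markov's inequality, the bit is wrong with probability at most $\exp(-cn\tilde a)$. The expected cost is at most $\frac94a\exp(-cna/4)$.

Sum over $\Omega$ and $I$, using $\|\tilde s_I-w_I\|\le2\|e\|+\|s_I-w_I\|$. ∎

### B.2. Proof of Theorem 1

Let $\epsilon=n^{-\gamma/(2\gamma+1)}$. Let $\mathcal G_\epsilon\subset\mathcal G$ be an $\epsilon$-net for the uniform norm on $[0,1]$, with $\log|\mathcal G_\epsilon|\le C\epsilon^{-1/\gamma}=Cn\epsilon^2$ (Appendix D).

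For each $(\tilde g_\ell)\in\mathcal G_\epsilon^L$, compute (6) with $\tilde u_\ell=\tilde g_\ell\circ f$ and $O_I=\{\tilde s_I>2\epsilon\}$, and clip it to $[-1,1]$. Select among these estimators by least squares on $\mathcal T_2$. By Lemma 6, selection costs a factor 2 and an additive $C\epsilon^2$.

Consider a tuple within $\epsilon$ of $(g_\ell)$. Then $e\le\epsilon$ and $O_I\subset\{s_I>0\}$. Take $w_I=(\tilde s_I-2\epsilon)_+$, so that $|s_I-w_I|\le4\epsilon$ and the components of $O_I$ are the nodal domains of $w_I$.

For $A\ge9$, the function $w_I/\sqrt A$ equals $\phi\circ f$ for some $\phi\in\Gamma_L$. To see this, use the maps $(\tilde g_i-2\epsilon)/\sqrt A$ for $i\in I$ and $\tilde g_j/\sqrt A$ for $j\notin I$. Hence the domains with $a_\Omega(w_I)\le A/n$ have total energy at most $A\Lambda_n$. Summing over integers $A$,
$$\sum_\Omega a_\Omega(w_I)\exp(-cn\,a_\Omega(w_I))\le\Lambda_n\Big(9+\sum_{A\ge10}A\exp(-c(A-1))\Big)\le C\Lambda_n.$$
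Lemma 4 completes the proof. ∎

### B.3. Proof of Theorem 2

Condition on $\widehat f$ and put $\eta=\|\widehat f-f\|_\infty$. We may assume $\eta\le1/4$, since the loss is at most 4. Let $r_0$ be the smallest dyadic length with $r_0\ge\max(4\eta,2^{-j_n})$. Only nodes with $|J_v|\ge r_0$ appear below. Let $g_1,\dots,g_L$ be the maps of $F_0$.

**Step 1: Approximation on one node.** Join two labels $i,j$, and write $i\sim j$, if $g_i-g_j$ vanishes somewhere in $4J$. Put
$$e_J=|J|^\gamma+\sum_{i<j,\ i\sim j}\ \sup_{4J}|g_i-g_j|\ \le\ C|J|.$$
For a node $v=(J,\Omega)$ we have $f(\Omega)\subset4J$. To each component $B$ of the graph on labels, associate the set of $x\in\Omega$ with $F_0(x)=g_i(f(x))$ for some $i\in B$. These finitely many sets are closed in $\Omega$, are disjoint, and cover $\Omega$. Since $\Omega$ is connected, one of them equals $\Omega$.

For any label $\ell$ in that component, summing along a path of the graph gives $|F_0-g_\ell\circ f|\le e_J$ on $\Omega$. The Taylor polynomial of $g_\ell$ at $y_J$, of degree $m-1$, has monomial coefficients in $[-3,3]$. Rounding them gives $q_v\in\mathcal P$ with
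$$|F_0-q_v\circ\widehat f|\le2e_J+\eta+(p+1)/n\qquad\text{on }A_v.\tag{7}$$

**Step 2: A good candidate.** For a node $v$ other than the root, let $e_v^*=e_{J^*}$, where $J^*$ is the dyadic parent of $J_v$. Call $v$ *heavy* if $(e_v^*)^2\mu(A_v)>1/n$. Put
$$W=\sum_{v\ne\text{root}}\min\{(e_v^*)^2\mu(A_v),1/n\}.$$
Let $G$ be the candidate made of the root and the visited heavy nodes, with the labels from (7). Then $|\mathcal V|\le1+nW$.

Consider the deepest selected node containing a point $x$. If its interval has length $r_0$, the error at $x$ is at most $C(\eta+1/n)$. Otherwise $x$ lies in an unselected child $v$, and the error is at most $2e_v^*+C(\eta+1/n)$. Hence
$$\|G-F_0\|^2\le C(\eta^2+n^{-2})+C\sum_{v\notin\mathcal V}(e_v^*)^2\mu(A_v).$$
A heavy node is unselected only if it is not visited. Its expected contribution is thus at most $C\mu(A_v)(1-\mu(A_v))^{|\mathcal T_1|}\le C/n$. The last sum therefore has expectation at most $CW$.

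There are at most $B=n(j_n+1)(6n+1)^{p+1}$ labelled visited nodes, and hence at most $B^k$ candidates with $k$ nodes. Conditionally on $\mathcal T_1$, Lemma 6 applies with lengths $C_p|\mathcal V|\log n$. It gives
$$\mathbb E\|\widehat F-F\|^2\le C\big(\|F_0-F\|^2+\eta^2+(W+1/n)\log n\big).\tag{8}$$

**Step 3: From nodes to nodal domains.**

**Lemma 5.** *Let $r_0\le r\le\tau\le1$. Let $\mathcal J$ be a family of dyadic intervals of length $r$ with at most $K$ centres in any interval of length $\tau$. Then*
$$\sum_{v:\,J_v\in\mathcal J}\min\{r^2\tau^{2\gamma-2}\mu(A_v),1/n\}\le CK\Psi_n.$$

*Proof.* Split $\mathcal J$ into at most $CK$ subfamilies with $4\tau$-separated centres, and consider one of them. Let $\chi\ge0$ be smooth, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. The functions
$$h_\pm(y)=\sum_J\tau^{\gamma-1}\big(r\pm(y-y_J)\big)\chi\big((y-y_J)/\tau\big)$$
are sums of disjointly supported bumps of width $4\tau$ and height $O(\tau^\gamma)$, and satisfy $\|h_\pm\|_\gamma\le C$. Moreover,
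$$\phi(y):=\big(\min(h_+,h_-)\big)_+(y)=\sum_J\tau^{\gamma-1}(r-|y-y_J|)_+.$$
By (4), $S(\phi\circ f)\le C\Psi_n$.

Since $\eta\le r/4$, we have $|f-y_{J_v}|\le3r/4$ on $A_v$, so $\phi\circ f\ge r\tau^{\gamma-1}/4$ there. Each nodal domain of $\phi\circ f$ is a connected subset of $\{|f-y_J|<r\}\subset\widehat f^{-1}(3J)$ for a single $J$. It therefore meets at most one cell $A_v$ of the subfamily. By subadditivity, the subfamily contributes at most $16S(\phi\circ f)$. ∎

**Step 4: Bound on $W$.** Fix a length $r$, and treat each term of $e_v^*$ separately. The term $(2r)^\gamma$ contributes at most $C\Psi_n$, by Lemma 5 with $\tau=r$.

Now fix $\Delta=g_i-g_j$. Since $4J^*\subset[y_J-5r,y_J+5r]$, only intervals $J$ whose centre is within $5r$ of a zero of $\Delta$ contribute. For such $J$, let $\tau(J)$ be the smallest $\tau\in\{r,2r,4r,\dots,1\}$ such that $[y_J-12\tau,y_J+12\tau]$ contains $m$ zeros of $\Delta$. Set $\tau(J)=1$ if there is none. Lemma 2(a), or $|\Delta'|\le2$ in the latter case, gives
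$$\sup_{4J^*}|\Delta|\le Cr\,\tau(J)^{\gamma-1}.$$

Consider the family with $\tau(J)=\tau$. If $\tau=r$, Lemma 5 applies with $K=2$. If $\tau>r$, minimality shows that $[y_J-6\tau,y_J+6\tau]$ contains fewer than $m$ zeros. Every member whose centre is within $\tau$ of $y_J$ has its centre within $5r$ of one of these zeros. So Lemma 5 applies with $K=11m$.

There are at most $j_n+1$ values of each of $r$ and $\tau$. Hence $W\le C\Psi_n\log^2n$. Insert this in (8), use $\Psi_n\ge1/n$, and integrate over $\widehat f$. ∎

### B.4. Proof of Theorem 3

**Step 1: An approximate source.** Let $\mathcal N$ be a finite set of continuous functions $\mathcal X\to[0,1]$, independent of the target sample, and let $0<\eta\le1$. Take $\epsilon$ and $\mathcal G_\epsilon$ as in B.2. For each $\tilde f\in\mathcal N$ and $(\tilde g_\ell)\in\mathcal G_\epsilon^L$, put $\Delta_{ij}=\tilde g_i-\tilde g_j-2\epsilon$. Compute (6) with $\tilde u_\ell=\tilde g_\ell\circ\tilde f$ and the open sets
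$$O_I=\big\{x:\ \Delta_{ij}>0\text{ on }[\tilde f(x)-\eta,\tilde f(x)+\eta]\text{ for all }i\in I,\ j\notin I\big\}.$$
Clip to $[-1,1]$ and select by least squares on $\mathcal T_2$. We claim that if $\tilde f\in\mathcal N$ satisfies $\|\tilde f-f\|_\infty\le\eta$, then
$$\mathbb E\|\widehat F-F\|^2\le C\Big(\Psi_n+\epsilon^2+\|\tilde f-f\|^2+\eta^\kappa+\frac{\log|\mathcal N|}{n}\Big),\tag{9}$$
with $\kappa$ as in Proposition 1(c).

By Lemma 6, it suffices to analyse this $\tilde f$ with a tuple within $\epsilon$ of $(g_\ell)$. Then $O_I\subset\{s_I>0\}$ and $e\le\epsilon+|\tilde f-f|$.

Fix $I$, and let $(i,j)$ range over $I\times I^c$. On an interval of length $4\eta$, each $\Delta_{ij}$ differs from its chord by at most $\zeta=32\eta^{\min(\gamma,2)}$. Define
$$\phi(y)=\Big(\min_{i,j,\pm}\Delta_{ij}(y\pm2\eta)-\zeta\Big)_+.$$
If $\phi(f(x))>0$, then all $\Delta_{ij}$ are positive on $[f(x)-2\eta,f(x)+2\eta]$, so $x\in O_I$. By (4), $S(\phi\circ f)\le C\Psi_n$.

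Write $y=f(x)$. Put $w_I(x)=\min_{i,j}\Delta_{ij}(y)-2\zeta$ if all $\Delta_{ij}$ exceed $2\zeta$ on $[y-4\eta,y+4\eta]$, and $w_I(x)=0$ otherwise. In the first case,
$$\Delta_{ij}(y\pm2\eta)-\zeta\ \ge\ \tfrac12\big(\Delta_{ij}(y)+\Delta_{ij}(y\pm4\eta)\big)-2\zeta\ \ge\ \tfrac12\big(\Delta_{ij}(y)-2\zeta\big).$$
Thus $0\le w_I\le2\phi\circ f$, and $w_I$ vanishes outside $O_I$. Each nodal domain of $\phi\circ f$ lies in one component of $O_I$. By subadditivity,
$$\sum_{\Omega\in\pi_0(O_I)}\min\{a_\Omega(w_I),1/n\}\le4S(\phi\circ f)\le C\Psi_n.$$

Next, $s_I(x)$ differs from $(\min_{i,j}\Delta_{ij}(y)-2\zeta)_+$ by at most $4\epsilon+2\zeta$. The latter differs from $w_I(x)$ only if some $\Delta_{ij}-2\zeta$ has a zero within $4\eta$ of $y$, and then by at most $|\Delta_{ij}(y)-2\zeta|$. Lemma 2(b), applied to a fixed multiple of $\Delta_{ij}-2\zeta$, gives
$$\|s_I-w_I\|^2\le C(\epsilon^2+\zeta^2+\eta^\kappa)\le C(\epsilon^2+\eta^\kappa).$$
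Since $a\exp(-cna)\le C\min(a,1/n)$, Lemma 4 proves (9).

**Step 2: Choice of $\mathcal N$.** Let $\eta=n^{-\beta/(2\beta+d)}$, and let $\mathcal N$ be a uniform $\eta$-net of $\mathcal H^\beta$ with $\log|\mathcal N|\le Cn\eta^2$. Then (9) proves the first assertion, and also the second when $N\le n$.

When $N>n$, take $\mathcal N=\{\widehat f\}$ with the estimator in (12), and $\eta=\min(1,C\rho_N\log N)$. Under Assumption 4 we have $\kappa>2$, so $\eta^\kappa\le C\rho_N^2$. The event $\|\widehat f-f\|_\infty>\eta$ contributes at most $C/N\le C\rho_N^2$. This proves the second assertion.

If the cells are given, use the same two choices of $\mathcal N$ and apply Lemma 6 directly to the functions $\sum_\ell\mathbf 1_{\mathcal A_\ell}\,\tilde g_\ell\circ\tilde f$. For each $\tilde f$, one of them is within $\epsilon+\|\tilde f-f\|$ of $F$. This proves the third assertion. ∎

## Appendix C. Proofs of the lower bounds

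We take Gaussian noise of variance $\sigma^2/4$, which satisfies Assumption 2. We use Assouad's lemma in the following form [19, Section 2.7]. Let $F_\theta=F_0+\sum_i\theta_iv_i$ for $\theta\in\{0,1\}^k$, where the sets $\{v_i\ne0\}$ are disjoint. Suppose that changing one coordinate of $\theta$ gives a Kullback–Leibler divergence of at most $K$ between the laws of the data. Then
$$\inf_{\widehat F}\max_\theta\mathbb E_\theta\|\widehat F-F_\theta\|^2\ge\frac{e^{-K}}{16}\sum_i\|v_i\|^2.\tag{10}$$
When $f$ and $\mu$ do not depend on $\theta$, the divergence in coordinate $i$ is $2n\|v_i\|^2/\sigma^2$.

### C.1. Proof of Theorem 4

Let $\phi=(U-V)_+\in\Gamma_L$, with $U=\min_{i\in I}g_i$ and $V=\max_{j\notin I}g_j$. Take finitely many nodal domains $\Omega$ of $\phi\circ f$ with energy at most $1/n$, and put
$$F_\theta=\min(U,V)\circ f+\sum_\Omega\theta_\Omega\mathbf 1_\Omega\,\phi\circ f.$$
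This function is continuous, because $\phi\circ f$ vanishes on each $\partial\Omega$. At every point it equals $U\circ f$ or $V\circ f$, and hence some $g_\ell\circ f$. So $F_\theta\in\mathcal F_L(f)$. Apply (10) with $K=2/\sigma^2$, and take the supremum over the finite family and over $\phi$.

For the second assertion, take $\phi(y)=c\tau^\gamma(\sin(\pi y/\tau))_+$. For small $\tau$, the given interval contains at least $c/\tau$ positivity intervals of $\phi$. At least half of them have $\nu$-mass at most $C\tau$. The nodal domains over each of these have total energy between $c\tau^{2\gamma+1}$ and $C\tau^{2\gamma+1}$. If $\tau$ is a small multiple of $n^{-1/(2\gamma+1)}$, all these domains count in $\Lambda_n$. Hence $\Lambda_n\ge c\tau^{2\gamma}$. ∎

### C.2. Proof of Theorem 5

Fix smooth functions $\psi,\bar\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, with $\psi(u)=u_1$ and $\bar\psi(u)=1$ on $[1/3,2/3]^d$. For a cube $Q$, let $\psi_Q,\bar\psi_Q$ be their rescaled copies. The *core* of $Q$ is the image of $[1/3,2/3]^d$.

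If $X$ is uniform on the core, then $\psi_Q(X)$ is uniform on $[1/3,2/3]$. For nonoverlapping cubes of side $h$, any sum of the functions $h^\beta\psi_Q$, or of the functions $h^\beta\bar\psi_Q$, has $\beta$-norm at most $C$.

Below, $c_0=c_0(d,\beta)$ is small enough that every source lies in $\mathcal H^\beta$, and $M_0=6/c_0$. Fix $g^\circ\in\mathcal G$ with $g^\circ(y)=c_1y$ on $[0,1]$, where $c_1>0$.

**Step 1: The term $n^{-2\gamma/(2\gamma+1)}$.** Take $f(x)=x_1$, a uniform $\mu$, and the same map on all cells. This is univariate $\gamma$-Hölder regression, for which the bound is classical [19, Chapter 2].

**Step 2: The term $(N+n)^{-2\beta/(2\beta+d)}$.** Tile $\mathcal X$ by cubes of side $h=1/\lceil(N+n)^{1/(2\beta+d)}\rceil$, and let $\mu$ be uniform on the union of their cores. Put
$$f_\theta=c_0\Big(x_1+h^\beta\sum_Q\theta_Q\bar\psi_Q\Big),\qquad F_\theta=g^\circ\circ f_\theta.$$
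Under $\mu$, the coordinate $X_1$ has density at most 3, and $f_\theta(X)\in\{c_0X_1,\ c_0X_1+c_0h^\beta\}$. So the score density is at most $6/c_0$. The divergences from both samples together are at most $C(N+n)h^{2\beta+d}\le C$. Then (10) gives the bound $ch^{2\beta}$.

Steps 1 and 2 use one map on all cells, so they remain valid when the cells are given. In the remaining steps the source is fixed.

**Step 3: The term $n^{-2\beta/(2\beta+d)}$ in (2).** Tile $\mathcal X$ with $h=1/\lceil n^{1/(2\beta+d)}\rceil$, and let $\mu$ be uniform. Put
$$f=c_0h^\beta\sum_Q\psi_Q,\qquad F_\theta=c_1c_0h^\beta\sum_Q\theta_Q\psi_Q.$$
Then $F_\theta\in\mathcal F_2(f)$, with maps $0$ and $g^\circ$. Each bump has squared norm $\asymp h^{2\beta+d}\le1/n$, and (10) gives $ch^{2\beta}$. With Step 1, this proves (2).

**Step 4: The term $n^{-3\beta/(3\beta+d)}$.** Tile $[0,1/2]^d$ with $h=1/(2\lceil n^{1/(3\beta+d)}\rceil)$. Put $\delta=h^\beta$ and $Q_0=[1/2,1]^d$, and let
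$$f=c_0\Big(\psi_{Q_0}+\delta\sum_Q\psi_Q\Big),\qquad F_\theta=c_1c_0\delta\sum_Q\theta_Q\psi_Q,$$
where the sums run over the small cubes. Again $F_\theta\in\mathcal F_2(f)$.

Let $\mu$ spread mass $\delta$ uniformly over the small cores and mass $1-\delta$ over the core of $Q_0$. The score density is at most $3/c_0+\delta\cdot3/(c_0\delta)=6/c_0$. Each of the $\asymp h^{-d}$ bumps has squared norm $\asymp\delta^3h^d\le1/n$. Then (10) gives $c\delta^3\asymp n^{-3\beta/(3\beta+d)}$.

**Step 5: The term $n^{-2\gamma\beta/(2\gamma\beta+d)}$.** If $\beta\ge d$, this follows from Step 1. Let $\beta<d$. We first build a Hölder function with many equally spaced plateaus.

Start from $\mathcal X$. To obtain generation $j\ge1$, split each cube of generation $j-1$ into $2^d$ equal cubes, and shrink each about its centre by the factor $1-(j+1)^{-2}$. Since the product of all these factors is $1/2$, cubes of generation $j$ have side between $2^{-j-1}$ and $2^{-j}$.

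For such a cube $P$, let $\iota(P)\in\{0,\dots,2^d-1\}$ be its index among its siblings. Let $\chi_P$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $P$ and supported inside the cube before shrinking. We can take its derivatives of order $i$ bounded by $C_i(2^j(j+1)^2)^i$. Put
$$f_k=\sum_{j=1}^k2^{-dj}\sum_{P\text{ of generation }j}\iota(P)\chi_P.$$
Cutoffs of one generation have disjoint supports. Hence $0\le f_k\le1$ and, because $\beta<d$,
$$\|f_k\|_\beta\le C\sum_{j\ge1}2^{-dj}\big(2^j(j+1)^2\big)^\beta\le C.$$
With $\delta=2^{-dk}$, the function $f_k$ is constant on each cube of generation $k$. It takes each of the values $0,\delta,\dots,1-\delta$ on exactly one of them.

Choose the smallest $k$ with $\delta^{2\gamma+D}\le1/n$. Since $\delta^{1/\beta}\le2^{-k}$, we can tile every cube of generation $k$ by the same number of cubes $Q$ of side $h\asymp\delta^{1/\beta}$. There are $\asymp\delta^{-D}$ such cubes in all. Let
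$$f=c_0\Big(f_k+\delta\sum_Q\psi_Q\Big),$$
and let $\mu$ be uniform on the union of their cores. Then $f(X)/c_0$ is uniform on $\bigcup_{0\le i<1/\delta}\delta[i+1/3,i+2/3]$, so the score density is at most $3/c_0$.

Take $g_1=0$ and $g_2(y)=c\delta^\gamma\sin(\pi y/(c_0\delta))$, with $c$ small enough that $g_2\in\mathcal G$. The functions
$$v_Q=\mathbf 1_Q\,g_2\circ f=\pm c\delta^\gamma\sin(\pi\psi_Q)$$
are continuous, so $F_\theta=\sum_Q\theta_Qv_Q\in\mathcal F_2(f)$. We have $\|v_Q\|^2\asymp\delta^{2\gamma+D}\le1/n$. Then (10) gives $c\delta^{2\gamma}\asymp n^{-2\gamma\beta/(2\gamma\beta+d)}$.

Steps 1, 2, 4 and 5 prove (3). ∎

## Appendix D. Technical results

**An exponential inequality.** Suppose that $\mathbb E|Z|^k\le k!K^kb$ for all $k\ge2$ and that $\mathbb EZ\ge b/4$. For $0\le t\le1/(2K)$, expanding the exponential gives $\mathbb Ee^{-tZ}\le1-t\,\mathbb EZ+2t^2K^2b$. Hence
$$\mathbb Ee^{-tZ}\le e^{-t\,\mathbb EZ/2}\qquad\text{for }0\le t\le t_0(K).\tag{11}$$

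The next lemma is the standard complexity regularization bound [1].

**Lemma 6.** *Let $|F|\le1$. Consider finitely many candidates $G$ bounded by 1 and independent of $\mathcal T_2$, with lengths satisfying $\sum_Ge^{-\mathrm{len}(G)}\le1$. For $A\ge A_0(\sigma)$, a minimizer $\widehat G$ of $\sum_{i\in\mathcal T_2}(Y_i-G(X_i))^2+A\,\mathrm{len}(G)$ satisfies, conditionally on the candidates,*
$$\mathbb E\|\widehat G-F\|^2\le2\min_G\big\{\|G-F\|^2+A\,\mathrm{len}(G)/|\mathcal T_2|\big\}.$$

*Proof.* Let $Z_G=(Y-G(X))^2-(Y-F(X))^2$. Its mean is $b_G=\|G-F\|^2$, and $\mathbb E|Z_G|^k\le k!K^kb_G$ for $k\ge2$. By (11) with $t=1/A$,
$$\mathbb E\sum_G\exp\Big\{\frac1A\Big(\frac{|\mathcal T_2|\,b_G}2-\sum_{i\in\mathcal T_2}Z_{G,i}\Big)-\mathrm{len}(G)\Big\}\le1.$$
Keep the term $G=\widehat G$, apply Jensen's inequality, and use the minimizing property of $\widehat G$. ∎

With equal lengths, the lemma covers ordinary least squares.

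**Nets.** The unit $s$-Hölder ball on $[0,1]^k$ has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-k/s}$ [20, Theorem 2.7.1]. The net may be taken inside any subset that it is meant to cover.

**The source estimator.** Let Assumptions 2 and 3 hold, let $N\ge2$, and put $\rho_N=N^{-\beta/(2\beta+d)}$. There is a continuous piecewise linear $\widehat f:\mathcal X\to[0,1]$ with
$$\sup_x\mathbb E(\widehat f(x)-f(x))^2\le C\rho_N^2,\qquad \mathbb P\big(\|\widehat f-f\|_\infty>C\rho_N\log N\big)\le C/N.\tag{12}$$

This follows from standard local polynomial theory [18, 19]. Use degree $\lceil\beta\rceil-1$ and bandwidth $b=N^{-1/(2\beta+d)}$, and clip the estimate to $[0,1]$. At a fixed point, outside an event of probability $Ce^{-cNb^d}$, the weights satisfy $\sum_i|W_i|\le C$ and $\max_i|W_i|\le C/(Nb^d)$, and the bias is at most $Cb^\beta$. By Bernstein's inequality, for $t\ge1$ the error exceeds $Ct\rho_N$ with probability at most $2e^{-t}+Ce^{-cNb^d}$.

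Evaluate this estimator at the vertices of a regular triangulation of mesh $\asymp\rho_N^{1/\min(\beta,1)}$, round the values to multiples of $1/N$, and interpolate linearly. Rounding and interpolation add an error of at most $C\rho_N$. The number of vertices is polynomial in $N$. Integrating the tail bound gives the first inequality in (12), and a union bound gives the second.
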